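\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathcal{P}_{+}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\TV}{\operatorname{TV}}

\title{Fusion of Probability Density Functions\\ Without Locality Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The axiomatic justifications of log-linear fusion of probability density functions (pdfs) assume that the fused pdf at a point depends, up to normalization, only on the values of the agents' pdfs at that point. We remove this locality assumption. Our main result determines all measurable fusion rules for positive pdfs that satisfy generalized Bayesianity, an axiom of Koliander, El-Laham, Djuri\'c, and Hlawatsch which requires that Bayesian updates by the agents amount to some Bayesian update of the fused pdf. Up to a fixed factor, every such rule is, at each point, a finite product of nonnegative powers of the agents' pdfs evaluated at transformed arguments. If the rule also preserves unanimity, it is log-linear pooling with constant weights. This characterization is false for probability mass functions. For pdfs it is even stable: a unanimity-preserving rule that satisfies the axiom to within $\varepsilon$ in total variation is within $14\varepsilon$ of a log-linear rule, for any number of agents and in any dimension. We also classify the continuous rules that satisfy external Bayesianity, factorization preservation, or independence preservation, each taken alone. They are, respectively, the generalized log-linear rules, the log-linear rules with real profile-dependent weights, and the dictatorships.
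\end{abstract}

\section{Introduction}

A fusion rule, or pooling function, maps the probability density functions (pdfs) $q_1,\dots,q_K$ that $K$ agents hold for an unknown vector $\theta$ to one aggregate pdf. A standard choice is log-linear pooling, the normalized weighted geometric mean, which for Gaussian pdfs becomes covariance intersection \cite{JU,Hurley}. The usual argument in its favor is that it is compatible with Bayes' rule \cite{GZ}. This paper determines which rules are compatible with Bayes' rule when their form is left completely open.

\subsection{Motivation}

The theorems that single out log-linear pooling of pdfs \cite{Genest84,GMS} have two hypotheses. One is a Bayesian axiom. The other, known as the (weak) likelihood principle, says that the aggregate pdf at $\theta$ is proportional to a function of $\theta$ and $q_1(\theta),\dots,q_K(\theta)$. We call this property \emph{locality}. It reduces an operator on a function space to a function of finitely many variables before the Bayesian axiom has been used.

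Locality also excludes rules of practical interest. In their unified treatment of pdf fusion, Koliander, El-Laham, Djuri\'c, and Hlawatsch \cite[Th.~23]{KEDH} show that the exact supra-Bayesian rule for a linear Gaussian model with prior $p$ is
\begin{equation}\label{eq:gauss}
g[q_1,\dots,q_K](\theta)\propto p(\theta)\,\xi_0(\theta)\prod_{k=1}^K\frac{q_k(\mathbf W_k\theta)}{p(\mathbf W_k\theta)}
\end{equation}
for certain matrices $\mathbf W_k$ and a fixed function $\xi_0$. This rule is in general not local, and its significance outside the Gaussian model is left open in \cite{KEDH}. Choosing the weights of a log-linear rule from the pdfs to be fused, as is customary in covariance intersection, violates locality too.

Two new axioms that do not prescribe a form for the rule, generalized Bayesianity and factorization preservation, are introduced in \cite{KEDH}. They are checked there for a list of pooling functions, but the classes that they define are not determined.

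\subsection{Earlier Characterizations}

Genest \cite{Genest84} and Genest, McConway, and Schervish \cite{GMS} derived (generalized) log-linear pooling from external Bayesianity and locality. The description in \cite{GMS} of the externally Bayesian rules that need not be local has no simple form. Independence preservation is known to force a dictatorship when it is combined with locality or with a setwise function property \cite{GW}, \cite[Th.~8]{KEDH}. The converse results on generalized Bayesianity in \cite{KEDH} also assume a setwise function property. Recent work on order-independent fusion \cite{TDBS} restricts the form of the rule in advance as well, in that case to mixtures.

On finite and countable spaces, locality can be replaced by commutation with conditioning on events \cite{RHB,Dietrich,CMR}, because conditioning on a two-point event isolates the probability ratio of these two points. For pdfs, two-point events are null. Moreover, generalized Bayesianity involves only positive likelihood functions, and it does not say which likelihood function the aggregate pdf has to use. It thus gives no direct access to individual points or events.

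\subsection{Contributions and Paper Organization}

We obtain the following results.
\begin{itemize}
\item A complete description of the measurable pooling functions that satisfy generalized Bayesianity (Theorem~\ref{th:main}). All of them transform the arguments of the agent pdfs and then multiply powers, as \eqref{eq:gauss} does.
\item A characterization of log-linear pooling by generalized Bayesianity and unanimity preservation (Theorem~\ref{th:loglin}), and a stability theorem with an absolute constant (Theorem~\ref{th:stable}).
\item A characterization of the generalized multiplicative pooling function proposed in \cite{KEDH} (Theorem~\ref{th:genmult}).
\item Characterizations of the continuous pooling functions that satisfy external Bayesianity, factorization preservation, or independence preservation (Theorems~\ref{th:EB}--\ref{th:IP}).
\end{itemize}

The main proof starts from the familiar fact that Bayesian updating is addition of log-densities modulo constants \cite{BEP}. Since a bounded likelihood function may be arbitrarily small, the differences of log-likelihoods fill the whole space of measurable functions. Continuous linear operators on this space are very rigid, by a theorem of Kwapie\'n \cite{Kwapien}. Normalizability of the aggregate pdf forces the relevant operators to be positive, and positive operators that sum to the identity are local.

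Section~\ref{sec:pop} sets up the problem. Section~\ref{sec:GB} treats generalized Bayesianity and Section~\ref{sec:other} the other three axioms. Sections~\ref{sec:outlook} and~\ref{sec:concl} contain open questions and conclusions. The longer proofs are given in the appendices.

\subsection{Notation}

Throughout, $\Theta\subseteq\R^d$ is nonempty, open, and connected. Sets and functions on $\Theta$ are Borel, and functions that agree Lebesgue almost everywhere (a.e.) are identified. We fix a probability measure $\lambda$ equivalent to Lebesgue measure on $\Theta$. The space $L^0$ consists of all real functions on $\Theta$, with the topology of convergence in $\lambda$-measure, and $L^0_-$ consists of those that are bounded above. We write $u\equiv v$ if $u-v$ is constant. The set of a.e.\ positive pdfs is $\Pp$. It carries the total variation distance $\TV(p,p')=\frac12\int|p-p'|$. The probability simplex in $\R^K$ is $\mathcal S_K$, the Dirac measure at $\theta$ is $\delta_\theta$, and $1_A$ is the indicator of $A$. Bold lower-case letters denote $K$-tuples of functions, on which operations act entrywise.

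\section{Probabilistic Opinion Pooling}\label{sec:pop}

\subsection{Basic Framework}

A \emph{profile} is a tuple $\q=(q_1,\dots,q_K)\in\Pp^K$. A \emph{likelihood} is a bounded positive function $\ell$, and it updates a pdf $p$ to $p^{(\ell)}=\ell p/\!\int\ell p$. For a tuple $\bl$ of likelihoods we put $\q^{(\bl)}=(q_1^{(\ell_1)},\dots,q_K^{(\ell_K)})$, and we write $\q^{(\ell)}$ if all agents use the same $\ell$.

A \emph{domain} is a nonempty set $\D\subseteq\Pp^K$ that is closed under all updates $\q\mapsto\q^{(\bl)}$. The main examples are $\Pp^K$ and, for a prior $q_0\in\Pp$, the set
\[
\D(q_0)=\{\q\in\Pp^K: q_k/q_0\text{ is bounded for all }k\}
\]
of profiles of posteriors. A \emph{pooling function} is a map $g\colon\D\to\Pp$. In particular, we assume throughout that positive pdfs are fused into a positive pdf. Measurability (in the Borel sense) and continuity of $g$ refer to total variation. Measurability is what is needed to apply $g$ to pdfs computed from random data.

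\subsection{Pooling Functions}

The \emph{generalized log-linear pooling function} is
\begin{equation}\label{eq:gll}
g[\q]\propto\xi\prod_{k=1}^K q_k^{w_k},
\end{equation}
with $w\in\mathcal S_K$ and a bounded positive function $\xi$. For constant $\xi$ it is the \emph{log-linear pooling function} $g_w$. If moreover some $w_k=1$, it is a \emph{dictatorship}. The \emph{generalized multiplicative pooling function} with calibrating pdf $q_0$ is \eqref{eq:gll} with real weights and $\xi=q_0^{1-\sum_kw_k}$ \cite{KEDH}.

We need a larger class, in which the aggregate pdf at $\theta$ may read each agent pdf at finitely many points.

\begin{definition}\label{def:kernel}
A \emph{signed evaluation kernel} is a family of measures $\mu_\theta=\sum_{n\ge1}a_n(\theta)\delta_{\sigma_n(\theta)}$, with Borel maps $a_n\colon\Theta\to\R$ and $\sigma_n\colon\Theta\to\Theta$, such that
\begin{enumerate}
\item[(a)] for a.e.\ $\theta$, only finitely many $a_n(\theta)$ are nonzero;
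\item[(b)] for every null set $N$, we have $|\mu_\theta|(N)=0$ for a.e.\ $\theta$.
\end{enumerate}
It is an \emph{evaluation kernel of weight $w$} if $\mu_\theta\ge0$ and $\mu_\theta(\Theta)=w$ for a.e.\ $\theta$.
\end{definition}

By merging terms, we may assume that the points $\sigma_n(\theta)$ with $a_n(\theta)\neq0$ are distinct. Conditions (a) and (b) ensure that $(\mu f)(\theta)=\int f\,d\mu_\theta$ defines a linear map on $L^0$ that preserves a.e.\ convergence and is therefore continuous.

Given evaluation kernels $\mu_1,\dots,\mu_K$ of weights $w_1,\dots,w_K$ and a positive function $\xi$, we define the \emph{warped multiplicative pooling function}
\begin{equation}\label{eq:warp}
g[\q](\theta)=\frac{\xi(\theta)}{Z(\q)}\prod_{k=1}^K\prod_{n}q_k\big(\sigma_{k,n}(\theta)\big)^{a_{k,n}(\theta)}
=\frac{\xi(\theta)}{Z(\q)}\exp\Big(\sum_{k=1}^K(\mu_k\log q_k)(\theta)\Big).
\end{equation}
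The normalizing constant $Z(\q)$ is required to be finite on the domain.

\subsection{Axioms}

We keep the names and the numbering of \cite{KEDH}.
\begin{itemize}
\item \textbf{Unanimity preservation (A3).} $g[p,\dots,p]=p$ whenever $(p,\dots,p)\in\D$.
\item \textbf{Weak likelihood principle (A7).} There are functions $h_\theta$ such that $g[\q](\theta)\propto h_\theta(q_1(\theta),\dots,q_K(\theta))$ for all $\q$. This is locality.
\item \textbf{Independence preservation (A8).} Two events that are independent under every $q_k$ are independent under $g[\q]$.
\item \textbf{Factorization preservation (A9).} Let $\psi_1,\psi_2$ map $\Theta$ into Euclidean spaces. If every $q_k$ is the product of a function of $\psi_1(\theta)$ and a function of $\psi_2(\theta)$, then so is $g[\q]$.
\item \textbf{External Bayesianity (A10).} $g[\q^{(\ell)}]=g[\q]^{(\ell)}$ for every $\q\in\Pp^K$ and every function $\ell\ge0$ with $0<\int\ell q_k<\infty$ for all $k$. As in \cite{KEDH}, $\ell$ may vanish here. It is understood that $g$ has an extension to the resulting tuples $\q^{(\ell)}$, on which nothing else is assumed.
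\item \textbf{Generalized Bayesianity (A12).} For every tuple $\bl$ of likelihoods there is a function $h$ such that $g[\q^{(\bl)}]=g[\q]^{(h)}$ for all $\q\in\D$.
\end{itemize}
Axiom A12 says that the fusion center can run a Bayesian recursion of its own. When the agents receive new data, it forms a fused likelihood from their likelihoods alone and applies it to the current aggregate pdf. Axioms A8 and A9 concern one profile at a time, so we can also speak of $g$ satisfying them \emph{at} $\q$.

\section{Generalized Bayesianity}\label{sec:GB}

\subsection{The General Form}

\begin{theorem}\label{th:main}
For a pooling function $g$ on any domain, the following statements are equivalent:
\begin{enumerate}
\item[(i)] $g$ is a warped multiplicative pooling function;
\item[(ii)] $g$ is measurable and satisfies generalized Bayesianity (A12).
\end{enumerate}
The kernels $\mu_k$ are uniquely determined by $g$. Furthermore, given $\xi$ and $\mu_1,\dots,\mu_K$, formula \eqref{eq:warp} defines a pooling function on $\D(q_0)$ if and only if $Z(q_0,\dots,q_0)<\infty$. It defines one on $\Pp^K$ if and only if $\sup_\q Z(\q)<\infty$, and this pooling function is then continuous.
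\end{theorem}

The proof is given in Appendix~\ref{app:main}, using the lemmas of Appendix~\ref{app:kernels}. The theorem excludes, for example, any rule that smooths the log-densities by convolution with a pdf. It also excludes negative exponents. These occur in \cite{KEDH} on sets of profiles that are not closed under updating.

On $\D(q_0)$, the parametrization is free of constraints: the kernels and the pdf $g[q_0,\dots,q_0]$ can be prescribed arbitrarily, and they determine $g$. On $\Pp^K$, the condition on $Z$ says that
\begin{equation}\label{eq:BL}
\int_\Theta\xi\prod_{k,n}(u_k\circ\sigma_{k,n})^{a_{k,n}}\le C\prod_k\Big(\int_\Theta u_k\Big)^{w_k}
\end{equation}
for all positive integrable $u_k$. Thus the measurable generalized Bayesian rules on $\Pp^K$ correspond exactly to inequalities of Brascamp--Lieb type \cite{BL}, with measurable maps and variable exponents.

\subsection{Log-linear Pooling}

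\begin{theorem}\label{th:loglin}
For a pooling function $g$ on $\Pp^K$ or on $\D(q_0)$, the following statements are equivalent:
\begin{enumerate}
\item[(i)] $g$ is a log-linear pooling function;
\item[(ii)] $g$ is measurable and satisfies unanimity preservation (A3) and generalized Bayesianity (A12).
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:loglin}. Locality, which is a hypothesis in \cite{Genest84,GMS} and \cite[Th.~3]{KEDH}, is here part of the conclusion. The next example shows that the theorem has no counterpart for probability mass functions, and that measurability cannot be dropped.

\begin{example}
Let $K=2$ and $r=\log(q_2/q_1)$. Fix an event $A$ and a linear functional $\varphi$ with $\varphi(1)=1$, and set
\[
g[q_1,q_2]\propto q_1\exp\big(1_A\,(r-\varphi(r))\big).
\]
This rule is proportional to $q_2$ on $A$ and to $q_1$ off $A$. It satisfies A3 and A12. On a finite space with at least three points and for nontrivial $A$, it is smooth and not log-linear. On $\Theta$, a Hamel basis of $L^0$ provides such a functional, and we obtain a nonmeasurable rule that satisfies A3 and A12 and is not log-linear.
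\end{example}

One might hope to gain new rules by asking for A12 only approximately. This is not possible.

\begin{theorem}\label{th:stable}
Let $g$ be a measurable pooling function on $\Pp^K$ that satisfies unanimity preservation (A3). Suppose that for every tuple $\bl$ of likelihoods there is a likelihood $h$ such that
\begin{equation}\label{eq:approx}
\TV\big(g[\q^{(\bl)}],\,g[\q]^{(h)}\big)\le\varepsilon\qquad\text{for all }\q .
\end{equation}
Then there is $w\in\mathcal S_K$ such that $\TV(g[\q],g_w[\q])\le14\varepsilon$ for all $\q$. If $\varepsilon<1/7$, then $w$ can be chosen such that also, for all $\q$ and a.e.\ $\theta$,
\begin{equation}\label{eq:ratio}
\Big(\frac{1-7\varepsilon}{1+7\varepsilon}\Big)^4\le\frac{g[\q](\theta)}{g_w[\q](\theta)}\le\Big(\frac{1+7\varepsilon}{1-7\varepsilon}\Big)^4 .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:stable}. The constants depend neither on $K$ nor on $d$. Although the hypothesis is stated in total variation, \eqref{eq:ratio} controls the relative error even in the tails. In particular, no non-dictatorial weighted arithmetic mean satisfies \eqref{eq:approx} with $\varepsilon<1/7$.

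A Bayesian filter alternates updates with marginalizations. Commutation with updates and with \emph{all} marginalizations is known to be too much to ask \cite{Conflict}, \cite[Th.~8]{KEDH}. By Theorem~\ref{th:loglin}, one marginalization is already too much.

\begin{corollary}
Let $\Theta=\Theta_1\times\Theta_2$, and let $g$ be a measurable pooling function on $\Pp^K$ that satisfies A3 and A12. If the $\theta_1$-marginal of $g[\q]$ depends only on the $\theta_1$-marginals of the $q_k$, then $g$ is a dictatorship.
\end{corollary}

\begin{proof}
We have $g=g_w$. If all agents have the marginal $p$, then comparison with a unanimous profile shows that the aggregate marginal is $p$. Hence $\int\prod_kq_k(\theta_2|\theta_1)^{w_k}d\theta_2$ is constant in $\theta_1$. Suppose that two weights are positive. Let all conditional pdfs agree for $\theta_1$ in a nontrivial event, and let those of the two agents differ elsewhere. The integral is then $1$ on the event and less than $1$ off it, a contradiction.
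\end{proof}

\subsection{Generalized Multiplicative Pooling}

The generalized multiplicative pooling function satisfies A7 and A12 \cite[Th.~7]{KEDH}. We obtain the converse, which is proved in Appendix~\ref{app:loglin}.

\begin{theorem}\label{th:genmult}
For a pooling function $g$ on $\D(q_0)$, the following statements are equivalent:
\begin{enumerate}
\item[(i)] $g$ is a generalized multiplicative pooling function with calibrating pdf $q_0$ and nonnegative weights;
\item[(ii)] $g$ is measurable, satisfies A7 and A12, and $g[q_0,\dots,q_0]=q_0$.
\end{enumerate}
\end{theorem}

\subsection{Relation to the Supra-Bayesian Approach}

For invertible matrices $\mathbf W_k$, the expression \eqref{eq:gauss} is \eqref{eq:warp} with $\mu_{k,\theta}=\delta_{\mathbf W_k\theta}$. Theorem~\ref{th:main} therefore shows that its structure, a transformation of the arguments followed by a product, follows from A12 without any Gaussian assumption. The particular matrices do depend on the model.

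Conversely, every warped multiplicative pooling function on $\Pp^K$ is the exact posterior of a fusion center that regards the agent pdfs as observations. The following model for these observations is nonparametric and uses logistic Gaussian processes \cite{Lenk}. As in the abstract supra-Bayesian framework of \cite{KEDH}, the agent pdfs need not be posteriors.

\begin{example}
Let $g$ be given by \eqref{eq:warp} on $\Pp^K$, and fix a profile $\q^\circ$. Let $G_1,\dots,G_K$ be independent centered Gaussian processes on $\Theta$ with continuous paths and a bounded covariance function $C$. Given $\theta$, agent $k$ reports
\[
q_k\propto q_k^\circ e^{F_k},\qquad F_k=G_k+\int C(\cdot,x)\,d\mu_{k,\theta}(x).
\]
The right-hand side is almost surely normalizable because $C$ is bounded. The Cameron--Martin formula \cite{Bogachev} says that shifting a centered Gaussian process by its covariance with a linear functional $Y$ of the process multiplies its law by $\exp(Y-\frac12\operatorname{Var}Y)$. The likelihood function of $(F_1,\dots,F_K)$ is thus $\exp(\sum_k(\mu_kF_k)(\theta)-v(\theta)/2)$, where $v(\theta)=\sum_k\iint C\,d\mu_{k,\theta}\,d\mu_{k,\theta}$ is bounded. For the prior proportional to $g[\q^\circ]e^{v/2}$, the posterior is proportional to $g[\q^\circ]\exp(\sum_k\mu_kF_k)$, so it equals $g[\q]$. As it depends on the $F_k$ only through $\q$, it is also the posterior given $\q$.
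\end{example}

\section{External Bayesianity and the Preservation Axioms}\label{sec:other}

In this section, the domain is $\Pp^K$.

\subsection{External Bayesianity}

\begin{theorem}\label{th:EB}
For a pooling function $g$, the following statements are equivalent:
\begin{enumerate}
\item[(i)] $g$ is a generalized log-linear pooling function;
\item[(ii)] $g$ is continuous and satisfies external Bayesianity (A10).
\end{enumerate}
\end{theorem}

This is the characterization of \cite{GMS} with continuity in place of locality. The proof in Appendix~\ref{app:EB} adapts the conditioning argument used for discrete spaces \cite{RHB,Dietrich,CMR}, with events of positive measure in the role of points.

\subsection{Factorization Preservation}

\begin{theorem}\label{th:FP}
Let $g$ be any pooling function, and let $\q$ be a profile of everywhere positive, continuously differentiable pdfs. Then $g$ satisfies factorization preservation (A9) at $\q$ if and only if
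\begin{equation}\label{eq:adaptive}
g[\q]\propto\prod_{k=1}^Kq_k^{w_k[\q]}\qquad\text{for some }w[\q]\in\R^K .
\end{equation}
Furthermore, a continuous pooling function satisfies A9 if and only if \eqref{eq:adaptive} holds for every profile.
\end{theorem}

That products of powers preserve common factorizations is elementary and well known \cite{PW,KEDH}. The converse is proved in Appendix~\ref{app:FP}. It gives an axiomatic basis to profile-dependent weights, which fall outside the axiomatic framework of \cite[Sec.~VII]{KEDH}. For a Gaussian profile, A9 alone forces the aggregate pdf to be Gaussian, with mean and covariance given by the covariance intersection formulas for some real weights.

The theorem also shows that a nonconstant factor $\xi$ in \eqref{eq:gll} destroys A9. The entries for A9 in \cite[Table~II]{KEDH} that concern rules with such a factor should thus be read as requiring that $\xi$ factors in the same way as the agent pdfs.

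\subsection{Independence Preservation}

\begin{theorem}\label{th:IP}
Let $g$ be any pooling function, and let $q_1,\dots,q_K$ be linearly independent. Then $g$ satisfies independence preservation (A8) at $\q$ if and only if $g[\q]\in\{q_1,\dots,q_K\}$. Furthermore, a continuous pooling function satisfies A8 if and only if it is a dictatorship.
\end{theorem}

The proof is in Appendix~\ref{app:IP}. The case $K=1$ is contained in the theorem of Chen, Rubin, and Vitale \cite{CRV} that a nonatomic probability measure is determined by its independent events. The use of Lyapunov-type convexity to place an aggregate in the span of the agents' measures follows Mongin \cite{Mongin}.

Linear independence is needed in the first statement. If $K=3$ and $q_3=(q_1+q_2)/2$, then every mixture of $q_1$ and $q_2$ preserves the common independences. Indeed, the covariance of the two indicators is a polynomial of degree at most two in the mixing weight, and it has three zeros.

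\subsection{Relations between the Axioms}

Let $\F_i$ be the set of \emph{continuous} pooling functions on $\Pp^K$ that satisfy axiom A$i$. Theorems~\ref{th:loglin}, \ref{th:EB}, and~\ref{th:IP} yield the following relations, none of which is part of the implication structure in \cite[Th.~11]{KEDH}.

\begin{corollary}
We have $\F_8\subseteq\F_3\cap\F_9\cap\F_{10}$, $\ \F_{10}\subseteq\F_7\cap\F_{12}$, and $\F_3\cap\F_{10}=\F_3\cap\F_{12}$.
\end{corollary}

On the other hand, $\F_{12}\not\subseteq\F_7$. An example is $g[\q]=q_1\circ\sigma$, where $\sigma$ exchanges two disjoint cubes of equal size by translation and fixes all other points.

\section{Outlook}\label{sec:outlook}

Our results leave several questions open.
\begin{itemize}
\item We have not optimized the constants $14$ and $1/7$ in Theorem~\ref{th:stable}. We also do not know whether Theorem~\ref{th:main} is stable in total variation when unanimity is not assumed.
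\item The proof of Theorem~\ref{th:main} uses all bounded positive likelihoods. It would be useful to know which smaller classes, such as those produced by a given family of sensors, lead to the same conclusion.
\item The weights in \eqref{eq:adaptive} are not determined by A9. A further axiom might select a particular weighting scheme among those used in covariance intersection.
\end{itemize}

\section{Concluding Remarks}\label{sec:concl}

We have shown that the form of a fusion rule for pdfs can be derived from the Bayesian and preservation axioms instead of being assumed. Table~\ref{tab:summary} collects the characterizations. In particular, a fusion center that uses a measurable rule, respects unanimity, and absorbs the agents' new data by a Bayesian update has to pool log-linearly with fixed weights. Without unanimity, its only additional options are a fixed factor, other nonnegative exponents, and transformations of the arguments, the last of which also appear in the supra-Bayesian rule for the linear Gaussian model.

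\begin{table}[h]
\centering
\begin{tabular}{lllc}
\toprule
Axioms & Regularity & Pooling functions & Theorem\\
\midrule
A12 & measurable & warped multiplicative & \ref{th:main}\\
A3 and A12 & measurable & log-linear & \ref{th:loglin}\\
A10 & continuous & generalized log-linear & \ref{th:EB}\\
A9 & continuous & log-linear with real, profile-dependent weights & \ref{th:FP}\\
A8 & continuous & dictatorship & \ref{th:IP}\\
\bottomrule
\end{tabular}
\caption{Characterizations that do not assume locality.}
\label{tab:summary}
\end{table}

\appendices

\section{Lemmas on Evaluation Kernels}\label{app:kernels}

Let $\mathcal R$ be the countable family of open boxes with rational corners whose closures lie in $\Theta$. A finitely supported signed measure on $\Theta$ is determined by its values on $\mathcal R$. For $u\in L^0$, define $\partial u\in L^0(\Theta^2)$ by $\partial u(\theta,\theta')=u(\theta)-u(\theta')$. Then $\partial u=\partial v$ if and only if $u\equiv v$, so $\partial$ embeds the quotient $L^0/\R$ in $L^0(\Theta^2)$.

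We use two known theorems.
\begin{itemize}
\item \emph{Automatic continuity} \cite[Th.~9.10]{Kechris}. Every Borel homomorphism between Polish groups is continuous. The additive groups $L^0$ and $L^0(\Theta^2)$ are Polish.
\item \emph{Kwapie\'n's theorem} \cite{Kwapien}, \cite[Ch.~8]{KPR}. Let $S\colon L^0\to L^0(\Theta^2)$ be linear and continuous. Then there are Borel maps $b_n\colon\Theta^2\to\R$ and $\rho_n\colon\Theta^2\to\Theta$ such that $\nu_z=\sum_nb_n(z)\delta_{\rho_n(z)}$ has the following properties. For a.e.\ $z$ the sum has finitely many nonzero terms; for each null set $N$ we have $|\nu_z|(N)=0$ for a.e.\ $z$; and for each $f$ we have $Sf(z)=\int f\,d\nu_z$ for a.e.\ $z$.
\end{itemize}
The second theorem is usually stated for the unit interval, to which $(\Theta,\lambda)$ and $(\Theta^2,\lambda\otimes\lambda)$ are both isomorphic \cite[Th.~17.41]{Kechris}.

\begin{lemma}\label{lem:unique}
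Let $\nu$ be a signed evaluation kernel and $E$ a set of positive measure. If $\theta\mapsto\nu_\theta(R)$ is a.e.\ constant on $E$ for each $R\in\mathcal R$, then $\nu_\theta=0$ for a.e.\ $\theta\in E$.
\end{lemma}

\begin{proof}
Since $\mathcal R$ is countable, almost all $\nu_\theta$ with $\theta\in E$ equal one finitely supported measure. Its support is a null set, so it vanishes by Definition~\ref{def:kernel}(b).
\end{proof}

\begin{lemma}\label{lem:rep}
Let $T\colon L^0_-\to L^0/\R$ be additive, and let $f\mapsto\partial Tf$ be Borel on $\{f\le0\}$. Then there is a signed evaluation kernel $\mu$ with $Tf\equiv\mu f$ for all $f\in L^0_-$.
\end{lemma}

The passage from $L^0/\R$ to $L^0$ is an instance of a lifting theorem of Kalton and Peck \cite{KP}. We give a direct argument.

\begin{proof}
The formula $S(f-f')=\partial Tf-\partial Tf'$, for $f,f'\in L^0_-$, defines an additive map $S\colon L^0\to L^0(\Theta^2)$ that extends $\partial T$. It is Borel because
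\[
Sf=\partial T\min(f,0)-\partial T\min(-f,0).
\]
Hence $S$ is continuous, and therefore linear. Let $\nu$ be given by Kwapie\'n's theorem.

Every $Sf$ has the form $\partial u$, so $Sf(\theta,\theta')=Sf(\theta,\theta'')-Sf(\theta',\theta'')$ for a.e.\ triple. Taking $f=1_R$ for all $R\in\mathcal R$ gives
\begin{equation}\label{eq:cocycle}
\nu_{\theta,\theta'}=\nu_{\theta,\theta''}-\nu_{\theta',\theta''}
\end{equation}
for a.e.\ triple. Fix $\theta''$ such that \eqref{eq:cocycle} holds for a.e.\ $(\theta,\theta')$ and $\nu_{\theta,\theta''}$ is a finite sum for a.e.\ $\theta$. Put $\sigma_n=\rho_n(\cdot,\theta'')$ and $m=\sum_n2^{-n}\lambda\circ\sigma_n^{-1}$. Let $N$ be a Lebesgue null set that carries the singular part of $m$, and let $\mu_\theta$ be the restriction of $\nu_{\theta,\theta''}$ to $\Theta\setminus N$.

For any null set $N'$ we have $m(N'\setminus N)=0$. Thus, for a.e.\ $\theta$, no $\sigma_n(\theta)$ lies in $N'\setminus N$, and $\mu$ is a signed evaluation kernel. Since $|\nu_{\theta,\theta'}|(N)=0$ a.e., restricting \eqref{eq:cocycle} to $\Theta\setminus N$ gives $\nu_{\theta,\theta'}=\mu_\theta-\mu_{\theta'}$ a.e. Hence $\partial Tf=\partial(\mu f)$.
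\end{proof}

\begin{lemma}\label{lem:pos}
Let $\mu$ be a signed evaluation kernel and $p\in\Pp$. If $\int p\,e^{\mu f}<\infty$ for all $f\le0$ in $L^0$, then $\mu_\theta\ge0$ for a.e.\ $\theta$.
\end{lemma}

\begin{proof}
Suppose not. A negative atom of $\mu_\theta$ can be separated from the other atoms by a box in $\mathcal R$. By countability there are $n$, $R\in\mathcal R$, $\gamma>0$, and a set $E$ of positive measure such that, for $\theta\in E$, we have $a_n(\theta)\le-\gamma$ and $\sigma_n(\theta)$ is the only atom of $\mu_\theta$ in $R$.

Let $m$ be the image of $1_E\,p\,d\theta$ under $\sigma_n$. It is a nonzero measure on $R$ of mass at most $1$, and it is absolutely continuous by Definition~\ref{def:kernel}(b). We can thus choose infinitely many disjoint sets $R_j\subseteq R$ with $m(R_j)>0$. Put $f=\gamma^{-1}\sum_j1_{R_j}\log m(R_j)\le0$. On $E$ we have $\mu f\ge-\gamma f\circ\sigma_n$, and so
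\[
\int p\,e^{\mu f}\ge\int e^{-\gamma f}dm\ge\sum_j1=\infty ,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{lem:diag}
Let $\mu_1,\dots,\mu_K$ be evaluation kernels of weights $w_1,\dots,w_K$. If $\sum_k\mu_kf\equiv f$ for all bounded $f$, then $\mu_{k,\theta}=w_k\delta_\theta$ a.e., and $w\in\mathcal S_K$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:unique} gives $\sum_k\mu_{k,\theta}-\delta_\theta=0$ a.e. Nonnegative measures whose sum is $\delta_\theta$ are multiples of $\delta_\theta$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

For any pooling function, $\q\in\D$, and $\f\in(L^0_-)^K$, define
\[
\Delta(\q,\f)=\log g[\q^{(e^{\f})}]-\log g[\q]\in L^0/\R .
\]
Then
\begin{equation}\label{eq:chain}
\Delta(\q,\f+\f')=\Delta(\q,\f)+\Delta(\q^{(e^{\f})},\f'),
\end{equation}
and $\Delta(\q,\f)=0$ if all $f_k$ are constant. On $\{\f\le0\}$, the map $\f\mapsto\q^{(e^\f)}$ is continuous by dominated convergence. The map $p\mapsto\partial\log p$ is continuous from $\Pp$ to $L^0(\Theta^2)$. Hence, if $g$ is measurable, then $\f\mapsto\partial\Delta(\q,\f)$ is Borel on $\{\f\le0\}$.

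\subsection{(ii) implies (i)}

By A12, $T\f=\Delta(\q,\f)$ does not depend on $\q$, and by \eqref{eq:chain} it is additive. Applying Lemma~\ref{lem:rep} to each of the $K$ arguments gives signed evaluation kernels with $T\f\equiv\sum_k\mu_kf_k$. They are unique by Lemma~\ref{lem:unique}. Since $T$ vanishes on constants, $\mu_k1$ is a constant $w_k$. For $f\le0$, the function $g[\q]e^{\mu_kf}$ is proportional to a value of $g$ and is thus integrable. By Lemma~\ref{lem:pos}, $\mu_k$ is an evaluation kernel of weight $w_k$.

Now let $\q,\q'\in\D$. Put $\f=\log(\min(\q,\q')/\q)$ and $\f'=\log(\min(\q,\q')/\q')$. Both are nonpositive, and $\q^{(e^\f)}=\q'^{(e^{\f'})}$. Therefore
\[
\log g[\q]+\sum_k\mu_kf_k\equiv\log g[\q']+\sum_k\mu_kf_k' .
\]
Since $f_k-f_k'=\log q_k'-\log q_k$, the class of $\log g[\q]-\sum_k\mu_k\log q_k$ in $L^0/\R$ does not depend on $\q$. Choosing a representative $\log\xi$ gives \eqref{eq:warp}.

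\subsection{(i) implies (ii)}

Because the kernels have constant weights, the normalizing constants of the updated agent pdfs contribute only a constant factor to \eqref{eq:warp}. Hence A12 holds with $h=\exp(\sum_k\mu_k\log\ell_k)$. The unnormalized expression in \eqref{eq:warp} is a continuous function of $\q$ with values in $L^0$, and $Z$ is lower semicontinuous by Fatou's lemma. Thus $g$ is Borel as a map into $L^0$. On pdfs, convergence in measure and convergence in total variation coincide by Scheff\'e's lemma, so $g$ is measurable.

\subsection{Normalization and Continuity}

Extend $Z$ to tuples of positive integrable functions. It is nondecreasing in each argument and homogeneous of degree $w_k$ in the $k$th. This proves the statement about $\D(q_0)$.

If $Z$ is unbounded on $\Pp^K$, choose profiles $\q^n$ with $Z(\q^n)\ge n2^{nW}$, where $W=\sum_kw_k$. The profile $\q=\sum_{n\ge1}2^{-n}\q^n$ satisfies $Z(\q)\ge2^{-nW}Z(\q^n)\ge n$ for all $n$. Hence $Z$ is finite on $\Pp^K$ if and only if it is bounded there.

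Assume this, and let $\q^n\to\q$. Every subsequence has a further subsequence that converges a.e.\ and is dominated by a tuple $\bar\q$ of positive integrable functions. Along it, the unnormalized expressions in \eqref{eq:warp} converge a.e.\ and are dominated by the expression for $\bar\q$, which is integrable. Hence $g[\q^n]\to g[\q]$.

\section{Proofs of Theorems~\ref{th:loglin} and~\ref{th:genmult}}\label{app:loglin}

In both theorems, (i) implies (ii) by inspection and Theorem~\ref{th:main}. If (ii) holds, then $g$ has the form \eqref{eq:warp}.

\subsection{Theorem~\ref{th:loglin}}

Updating a unanimous profile by a common likelihood $e^f$ and using A3 gives $\sum_k\mu_kf\equiv f$. By Lemma~\ref{lem:diag}, $g[\q]\propto\xi\prod_kq_k^{w_k}$ with $w\in\mathcal S_K$. By A3 again, $\xi$ is constant.

\subsection{Theorem~\ref{th:genmult}}

By A7, two profiles that agree on a set have aggregate pdfs that are proportional on this set. Fix $k$ and $R\in\mathcal R$. Let $\mathcal B$ be the space of bounded functions that vanish off $R$, and let $\mathcal E$ be the subspace of those $f$ for which $\mu_kf$ is a.e.\ constant on $\Theta\setminus R$. For $f\in\mathcal B$ put
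\[
c(f)=\log\Big(\int_Rq_0e^f\Big/\int_Rq_0\Big).
\]
Updating $q_0$ by $\exp(f-c(f)1_R)$ leaves it unchanged off $R$, so $f-c(f)1_R\in\mathcal E$. If $f$ is not constant on $R$, then $c(f)+c(-f)>0$ by the Cauchy--Schwarz inequality. Adding the relations for $f$ and $-f$ thus gives $1_R\in\mathcal E$, and hence $\mathcal E=\mathcal B$.

Lemma~\ref{lem:unique}, applied to the restrictions of the $\mu_{k,\theta}$ to $R$, now gives $\mu_{k,\theta}(R)=0$ for a.e.\ $\theta\notin R$. As this holds for all $R\in\mathcal R$, we have $\mu_{k,\theta}=w_k\delta_\theta$ a.e. Finally, $g[q_0,\dots,q_0]=q_0$ yields $\xi\propto q_0^{1-\sum_kw_k}$.

\section{Proof of Theorem~\ref{th:stable}}\label{app:stable}

For $u\in L^0/\R$, let $\|u\|=\frac14(\operatorname{ess\,sup}u-\operatorname{ess\,inf}u)\in[0,\infty]$. This is a complete norm on $L^\infty/\R$, and $4\|\log p'-\log p\|$ is Hilbert's projective distance. The upper bound in the next lemma is known; see \cite{CF}.

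\begin{lemma}\label{lem:hilbert}
For $p,p'\in\Pp$, we have $\sup_m\TV(p^{(m)},p'^{(m)})=\tanh\|\log p'-\log p\|$, where $m$ ranges over all likelihoods.
\end{lemma}

\begin{proof}
Let $u=\log p'-\log p$. The log-odds of a nontrivial event under $p^{(m)}$ and $p'^{(m)}$ differ by at most $4\|u\|$. Two probabilities whose log-odds differ by at most $4t$ differ by at most $\tanh t$, with equality for the log-odds $\pm2t$. This proves the upper bound.

For $0<t<\|u\|$, choose sets $A,B$ of positive measure with $\inf_Au-\sup_Bu\ge4t$. Choose $\alpha,\beta>0$ such that, for $m=\alpha1_A+\beta1_B$, the log-odds of $A$ under $p^{(m)}$ are $-2t$. Under $p'^{(m)}$ they are then at least $2t$. Using the likelihoods $m+\gamma$ and letting $\gamma\downarrow0$ shows that the supremum is at least $\tanh t$.
\end{proof}

We may assume $\varepsilon<1/7$, since otherwise there is nothing to prove. Put $\eta=\operatorname{artanh}(7\varepsilon)$.

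\subsubsection*{Step 1: Common likelihoods}
Let $m$ be a likelihood, and let $h$ correspond to $(m,\dots,m)$ in \eqref{eq:approx}. For unanimous profiles, \eqref{eq:approx} and A3 give $\TV(p^{(m)},p^{(h)})\le\varepsilon$ for every $p\in\Pp$. Taking $p=g[\q]$ and using \eqref{eq:approx} again, we obtain
\begin{equation}\label{eq:s1}
\TV\big(g[\q^{(m)}],g[\q]^{(m)}\big)\le2\varepsilon\qquad\text{for all }\q.
\end{equation}
For a second likelihood $m'$, apply \eqref{eq:s1} to the pairs $(\q^{(m)},m')$ and $(\q,mm')$. This gives
\begin{equation}\label{eq:s2}
\TV\big(g[\q^{(m)}]^{(m')},g[\q]^{(mm')}\big)\le4\varepsilon .
\end{equation}

\subsubsection*{Step 2: A uniform bound}
Let $\bl=e^\f$ be any tuple of likelihoods, with $h$ as in \eqref{eq:approx}. For every likelihood $m$, consider the four pdfs
\[
g[\q^{(\bl)}]^{(m)},\qquad g[\q^{(m\bl)}],\qquad g[\q^{(m)}]^{(h)},\qquad g[\q]^{(mh)} .
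\]
By \eqref{eq:s1}, \eqref{eq:approx}, and \eqref{eq:s2}, the distances between consecutive ones are at most $2\varepsilon$, $\varepsilon$, and $4\varepsilon$. Lemma~\ref{lem:hilbert}, applied to $g[\q^{(\bl)}]$ and $g[\q]^{(h)}$, yields
\begin{equation}\label{eq:s3}
\|\Delta(\q,\f)-\log h\|\le\eta\qquad\text{for all }\q .
\end{equation}

\subsubsection*{Step 3: An additive approximation}
We use the doubling argument of Hyers \cite{Hyers}. Fix a unanimous profile $\q^\circ$ and put $A(\f)=\Delta(\q^\circ,\f)$. By \eqref{eq:chain} and \eqref{eq:s3},
\[
\|A(\f+\f')-A(\f)-A(\f')\|\le2\eta .
\]
Hence $2^{-n}A(2^n\f)-A(\f)$ is a Cauchy sequence in $L^\infty/\R$, and $T\f=\lim_n2^{-n}A(2^n\f)$ exists and is additive. By \eqref{eq:chain}, $2^{-n}A(2^n\f)$ is an average of terms $\Delta(\cdot,\f)$. Thus \eqref{eq:s3} gives $\|T\f-\log h\|\le\eta$, and so
\begin{equation}\label{eq:s4}
\|\Delta(\q,\f)-T\f\|\le2\eta\qquad\text{for all }\q\text{ and }\f .
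\end{equation}

\subsubsection*{Step 4: Conclusion}
On $\{\f\le0\}$, the map $\partial T$ is a pointwise limit of Borel maps. By Lemma~\ref{lem:rep}, $T\f\equiv\sum_k\mu_kf_k$. Since $A$ vanishes on constants, so does $T$, and each $\mu_k1$ is constant. By \eqref{eq:s4}, $g[\q^\circ]e^{T\f}$ is bounded by a multiple of a pdf, so the kernels are nonnegative by Lemma~\ref{lem:pos}. By A3 we have $A(f,\dots,f)\equiv f$, and the same holds for $T$. Lemma~\ref{lem:diag} gives $T\f\equiv\sum_kw_kf_k$ with $w\in\mathcal S_K$.

For an arbitrary profile $\q$, let $p=\frac1K\sum_kq_k$ and $f_k=\log(q_k/p)\le\log K$. Applying \eqref{eq:s4} at $(p,\dots,p)$ gives
\[
\|\log g[\q]-\log g_w[\q]\|\le2\eta=\log\frac{1+7\varepsilon}{1-7\varepsilon}.
\]
The log-ratio of two pdfs has a nonpositive essential infimum and a nonnegative essential supremum, so \eqref{eq:ratio} follows. By Lemma~\ref{lem:hilbert}, $\TV(g[\q],g_w[\q])\le\tanh2\eta\le2\tanh\eta=14\varepsilon$.

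\section{Proof of Theorem~\ref{th:EB}}\label{app:EB}

The rule \eqref{eq:gll} satisfies A10 by inspection and is continuous by Theorem~\ref{th:main}. Conversely, assume (ii) and fix a profile $\q$. For a map $\f\colon\Theta\to\R^K$ with finitely many values, write $\Delta(\f)=\Delta(\q,\f)$. All sets below have positive measure.

If $\f-\f'$ is constant on $E$, then the two updated profiles coincide after conditioning on $E$. By A10 with $\ell=1_E$, the function $\Delta(\f)-\Delta(\f')$ is then constant on $E$. In particular, $\Delta(\f)$ is constant on every set on which $\f$ is constant. For disjoint $A,B$ and $c\in\R^K$, we can therefore define
\[
\varphi_{A,B}(c)=\Delta(\f)|_A-\Delta(\f)|_B,
\]
where $\f$ is constant on $A$ and on $B$, with $\f|_A-\f|_B=c$. Taking $E=A\cup B$ shows that the choice of $\f$ is irrelevant. We have $\varphi_{A,B}(0)=0$, and $\varphi_{A,B}$ does not change if $A$ and $B$ are replaced by subsets. For pairwise disjoint $A,B,C$,
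\[
\varphi_{A,B}(c)+\varphi_{B,C}(c')=\varphi_{A,C}(c+c').
\]
Setting $c'=0$ or $c=0$ gives $\varphi_{A,B}=\varphi_{A,C}=\varphi_{B,C}$. Any two pairs of sets can be shrunk to four pairwise disjoint sets. Hence $\varphi_{A,B}$ is a single additive function $\varphi$. It is continuous because $g$ is, so $\varphi(c)=w^{\mathsf T}c$ for some $w\in\R^K$.

Thus $\Delta(\f)\equiv\sum_kw_kf_k$. With $\xi=g[\q]\prod_kq_k^{-w_k}$, this says that
\[
\partial\log g[\q']=\partial\log\xi+\sum_kw_k\,\partial\log q_k'
\]
for all $\q'=\q^{(e^\f)}$. These profiles are dense in $\Pp^K$ and both sides are continuous, so the identity holds for every $\q'$. Lemma~\ref{lem:pos} gives $w_k\ge0$, and A10 for a nonconstant likelihood gives $\sum_kw_k=1$. Finally, unanimous profiles show that $\xi p$ is integrable for every $p\in\Pp$, so $\xi$ is bounded.

\section{Proof of Theorem~\ref{th:FP}}\label{app:FP}

Clearly, \eqref{eq:adaptive} implies A9 at $\q$. For the converse, put $X=\log\q\colon\Theta\to\R^K$ and $y=\log g[\q]$. We have to show that $y$ is an affine function of $X$.

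\subsection{Continuously Differentiable Profiles}

\subsubsection*{Step 1: Cycles}
Let $\tau_1,\dots,\tau_n,\tau_1',\dots,\tau_n'$ be $C^1$ diffeomorphisms from a ball in $\R^d$ onto pairwise disjoint open subsets of $\Theta$. We claim that
\begin{equation}\label{eq:cycle}
\sum_iX\circ\tau_i=\sum_iX\circ\tau_i'\quad\Longrightarrow\quad\sum_iy\circ\tau_i=\sum_iy\circ\tau_i'\quad\text{a.e.}
\end{equation}
Define $\psi_1(\tau_i's)=\tau_is$ and $\psi_2(\tau_i's)=\tau_{i+1}s$, where $\tau_{n+1}=\tau_1$. Let $\psi_1$ and $\psi_2$ be the identity at all other points. Define $\R^K$-valued functions $\alpha,\beta$ recursively by
\[
\beta(\tau_1s)=0,\qquad\alpha(\tau_is)=X(\tau_is)-\beta(\tau_is),\qquad\beta(\tau_{i+1}s)=X(\tau_i's)-\alpha(\tau_is).
\]
The premise of \eqref{eq:cycle} makes this consistent at $i=n$. Off the ranges of the $\tau_i$, put $\alpha=X$ and $\beta=0$. Then $X=\alpha\circ\psi_1+\beta\circ\psi_2$ on $\Theta$. By A9, $y=\tilde\alpha\circ\psi_1+\tilde\beta\circ\psi_2$ a.e.\ for some $\tilde\alpha,\tilde\beta$. For a.e.\ $s$, both sums on the right of \eqref{eq:cycle} therefore equal $\sum_i(\tilde\alpha+\tilde\beta)(\tau_is)$.

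\subsubsection*{Step 2: Sums of $y$ are functions of sums of $X$}
Let $V\subseteq\R^K$ be the span of the ranges of the derivatives $X'(\theta)$, $\theta\in\Theta$, and let $r=\dim V$. Since $\Theta$ is connected, we may subtract a constant from $X$ and assume that $X$ maps into $V$. If $r=0$, then A9 with constant $\psi_1,\psi_2$ shows that $y$ is constant. So let $r\ge1$.

Call an $r$-tuple of points \emph{spanning} if the ranges of $X'$ at these points span $V$. Such tuples form a nonempty open set. For $n\ge2r$, let $U_n\subseteq\Theta^n$ consist of the tuples whose first $r$ entries and next $r$ entries are both spanning. Put
\[
\Phi_n(x)=\sum_{i=1}^nX(x_i),\qquad Y_n(x)=\sum_{i=1}^ny(x_i),\qquad M=\{(x,x')\in U_n^2:\Phi_n(x)=\Phi_n(x')\}.
\]
The map $\Phi_n\colon U_n\to V$ is a submersion, so $M$ is a $C^1$ manifold. Given any two of the $2n$ entries of a point of $M$, one of the four spanning groups contains neither and can compensate for their variations. Thus the projection of $M$ onto any two entries is a submersion. In particular, the entries are distinct at almost every point of $M$.

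Take a chart around such a point $z_0$, with coordinates in $\R^N$, and let $\pi_1,\dots,\pi_{2n}$ be the entries as functions of the coordinates. Each $\pi_j'(z_0)$ is surjective. Hence there is a linear map $L\colon\R^d\to\R^N$ for which all $\pi_j'(z_0)L$ are invertible, because the product of their determinants is a nonzero polynomial in $L$. For all $z$ near $z_0$, the maps $s\mapsto\pi_j(z+Ls)$ are diffeomorphisms from a fixed small ball onto disjoint open sets. By \eqref{eq:cycle} and Fubini's theorem, $Y_n(x)=Y_n(x')$ a.e.\ near $z_0$, and hence a.e.\ on $M$.

Cover $U_n$ by countably many charts with coordinates $(v,a)$, where $v=\Phi_n(x)$. Any two of them give a chart $(v,a,a')$ of $M$. By Fubini's theorem, for a.e.\ $v$ the function $Y_n$ is a.e.\ constant on the whole fiber over $v$. So there is a measurable $F_n$ with
\begin{equation}\label{eq:Fn}
Y_n=F_n\circ\Phi_n\qquad\text{a.e.\ on }U_n .
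\end{equation}

\subsubsection*{Step 3: Linearity}
Let $m=2r$ and $O=\Phi_m(U_m)$, an open subset of $V$. A subset of the image of a submersion is null if and only if its preimage is null. Since $U_m^2\subseteq U_{2m}$, \eqref{eq:Fn} gives
\[
F_m(v)+F_m(v')=F_{2m}(v+v')\qquad\text{for a.e.\ }(v,v')\in O^2 .
\]
Let $B$ be an open ball whose closure lies in $O$. For every small $t\in V$, it follows that $F_m(v+t)+F_m(v')=F_m(v)+F_m(v'+t)$ a.e.\ on $B^2$. Thus $F_m(v+t)-F_m(v)$ equals a constant $c(t)$ a.e.\ on $B$. The function $c$ is additive near $0$, and it is continuous because translation is continuous in measure. So $c(t)=w^{\mathsf T}t$ near $0$, and $F_m(v)=w^{\mathsf T}v+c_0$ a.e.\ on $B$.

Now apply \eqref{eq:Fn} to $U_{m+1}=U_m\times\Theta$. For $\theta$ outside a null set,
\[
F_{m+1}(u)-w^{\mathsf T}u-c_0=y(\theta)-w^{\mathsf T}X(\theta)\qquad\text{for a.e.\ }u\in B+X(\theta).
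\]
The balls $B+X(\theta)$ overlap for nearby points $\theta$. Hence $y-w^{\mathsf T}X$ is locally a.e.\ constant. Since $\Theta$ is connected, it is a.e.\ constant, which is \eqref{eq:adaptive}.

\subsection{Arbitrary Profiles}

Let $g$ be continuous and satisfy A9, and let $\q\in\Pp^K$. Let $H\subseteq\R^K$ be the smallest affine subspace that contains $X(\theta)=\log\q(\theta)$ for a.e.\ $\theta$.

There are smooth maps $X^n\colon\Theta\to H$ with $e^{X^n_k}\to q_k$ in $L^1$ for all $k$. To see this, cover $\Theta$ by a locally finite family of compact sets, and on each of them replace the values of $X$ of large norm by a fixed point of $H$. For large enough thresholds, this makes $X$ locally bounded and changes each $e^{X_k}$ arbitrarily little in $L^1$. Then patch together sufficiently fine mollifications by a smooth partition of unity. The values remain in $H$, and the change in $L^1$ is again arbitrarily small because the exponential function is Lipschitz on bounded sets.

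Let $\q^n$ be the normalization of $e^{X^n}$. By the first part, $\log g[\q^n]=L_n\circ X^n$ for affine functions $L_n$ on $H$. Along a subsequence, $X^n\to X$ and $\log g[\q^n]\to y$ a.e. By the minimality of $H$, there are points outside all exceptional null sets whose images under $X$ form an affine basis of $H$. Convergence at these points shows that $L_n$ converges to an affine function $L$. Hence $y=L\circ X$ a.e.

\section{Proof of Theorem~\ref{th:IP}}\label{app:IP}

The ``if'' statements are obvious. For the converse we use the theorem of Dvoretzky, Wald, and Wolfowitz \cite{DWW}: given finitely many pdfs and finitely many functions $\chi_j\ge0$ with sum $1$, there is a partition $(E_j)$ of $\Theta$ such that $\int_{E_j}p=\int\chi_jp$ for all $j$ and each of these pdfs $p$.

Let $g$ satisfy A8 at $\q$, and put $q=g[\q]$. For bounded functions $u,v,z$ and a small $\gamma>0$, apply this theorem to $q_1,\dots,q_K,q$ and
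\[
\chi_{st}=\tfrac14\big(1+s\gamma u+t\gamma v+st\gamma^2z\big),\qquad s,t\in\{-1,1\}.
\]
Let $A=E_{1,1}\cup E_{1,-1}$ and $B=E_{1,1}\cup E_{-1,1}$. Under each of the $K+1$ pdfs $p$, the probability of $A\cap B$ minus the product of the probabilities of $A$ and $B$ equals $\frac{\gamma^2}4(\E_p[z]-\E_p[u]\,\E_p[v])$. Therefore A8 gives
\begin{equation}\label{eq:ind}
\E_{q_k}[z]=\E_{q_k}[u]\,\E_{q_k}[v]\ \text{ for all }k\quad\Longrightarrow\quad\E_q[z]=\E_q[u]\,\E_q[v].
\end{equation}
For $u=v=0$, this says that $\E_q$ vanishes on the common kernel of the functionals $\E_{q_k}$. Hence $q=\sum_kc_kq_k$, and $\sum_kc_k=1$. If the $q_k$ are linearly independent, there are bounded functions $u_k$ with $\E_{q_k}[u_k]=1$ and $\E_{q_j}[u_k]=0$ for $j\ne k$. Taking $u=v=z=u_k$ in \eqref{eq:ind} gives $c_k=c_k^2$. So $q=q_k$ for exactly one $k$.

Now let $g$ be continuous and satisfy A8. On the set $\mathcal G$ of linearly independent profiles, the index $k$ is locally constant. Given any profiles $\q$ and $\q'$, choose a profile $\q''$ whose entries are linearly independent modulo the span of the entries of $\q$ and $\q'$. Then $(1-t)\q+t\q''$ and $(1-t)\q'+t\q''$ lie in $\mathcal G$ for $0<t\le1$. Thus $\mathcal G$ is path-connected and dense. The index is therefore constant on $\mathcal G$, and by continuity $g[\q]=q_k$ for all $\q\in\Pp^K$.

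\end{document}
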